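# ONE POINT CAN BE AS HARD AS AN INTERVAL: EXACT STRONG CONSISTENCY CONSTANTS FOR FIXED DESIGN REGRESSION WITH ARMA ERRORS

Claude

*Autonomous unpublished manuscript*

Key Words: nonparametric regression; dependent data; triangular arrays; almost sure lower bounds; arithmetic Kakeya problem.

## ABSTRACT

Almost sure lower bounds are proved for arbitrary estimators of a Hölder regression function, and of its derivatives, over any interior compact set. The design is fixed and regular. For each sample size, the errors are a segment, at a nonrandom position, of one causal and invertible ARMA process whose i.i.d. innovations have finite variance and finite Fisher information. For known smoothness and error law, the best constant in the rate established for local polynomial fitting is found exactly. It depends on a covering exponent that records how the segments overlap. If all segments start at the same time, a single point has the same rate and constant as a whole interval.

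When the set has two or more points, no placement of the segments removes the logarithm from the rate. The best constant over all placements is computed for almost every finite set. For equally spaced design quantiles, it is given by the exponent of the arithmetic Kakeya problem.

## 1. INTRODUCTION AND DEFINITIONS

Suppose that responses are recorded according to

$$Y_{t,n}=m(x_{t,n})+\varepsilon_{t,n},\qquad F(x_{t,n})=\frac{t-1}{n-1},\qquad 1\le t\le n,\tag{1.1}$$

where $F$ is a distribution function on $[0,1]$ with density $f$. Each row $(\varepsilon_{1,n},\dots,\varepsilon_{n,n})$ is distributed as $n$ consecutive terms of a stationary process $\{\epsilon_t,\ t\in\mathbb Z\}$.

Francisco-Fernández, Vilar-Fernández and Vilar-Fernández studied this model in (1). They treated the local polynomial estimator of degree $p$ under strong mixing, and a prewhitened version of it under AR(1) errors. With $m^{(p+1)}$ continuous, and under moment and bandwidth conditions, their bound for both estimators on a compact set $A$ is

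$$\sup_{x\in A}\left|\hat m_n^{(j)}(x)-m^{(j)}(x)\right|=O\left(h_n^{p+1-j}\right)+O\left(\frac{\ln n}{nh_n^{2j+1}}\right)^{1/2}\quad\text{almost surely.}\tag{1.2}$$

Balancing the two terms gives the rate $(\ln n/n)^{(p+1-j)/(2p+3)}$. The logarithm is usually regarded as the price of uniformity in $x$, so one might hope to remove it by shrinking $A$ and changing the estimator. Whether this is possible depends on something that the model leaves open: an almost sure statement involves the joint law of all the rows.

The arrays considered here are

$$\varepsilon_{t,n}=\epsilon_{a_n+t},\qquad 1\le t\le n,\tag{1.3}$$

where the offsets $a_n$ are arbitrary nonrandom integers. All of them are allowed by the model of (1). With $a_n=0$ the rows are initial segments of one sequence, and with $a_{n+1}\ge a_n+n$ they are disjoint.

Fix integers $0\le j\le p$ and numbers $p<s\le p+1$ and $L>0$. Write

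$$|g|_s=\sup_{x\ne y}\frac{|g^{(p)}(x)-g^{(p)}(y)|}{|x-y|^{s-p}},\qquad \phi=\frac1{2s+1},\qquad \gamma=\frac{s-j}{2s+1},$$

and let $\Sigma(s,L)$ be the class of functions on $[0,1]$ with $|m|_s\le L$. An *estimator* $T$ is a sequence $T_n(x)$ of Borel functions of the $n$th row $Y_{1,n},\dots,Y_{n,n}$. It may depend on everything in the model except $m$. Its normalized error is

$$\Delta_n(x)=\left(\frac{nf(x)}{\ln n}\right)^{\gamma}\left|T_n(x)-m^{(j)}(x)\right|,\qquad \mathcal E(T,m)=\limsup_{n\to\infty}\ \sup_{x\in A}\Delta_n(x).$$

The quantity to be determined is

$$C(A)=\inf\left\{c:\ \text{some } T \text{ has } \mathcal E(T,m)\le c \text{ almost surely for each } m\in\Sigma(s,L)\right\}.\tag{1.4}$$

In row $n$, the errors near $x$ are those of the process near the time $t_n(x)=a_n+nF(x)$, which will be called a *center*. Let $\mathcal N_k(A)$ be the least number of intervals of length $D_k=2^{(1-\phi)k}$ that cover $\{t_n(x):x\in A,\ 2^k\le n<2^{k+1}\}$, and define

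$$\kappa=\kappa(A)=\limsup_{k\to\infty}\frac{\ln\mathcal N_k(A)}{\phi k\ln 2}.\tag{1.5}$$

The main result is that $C(A)=C_0\kappa^\gamma$, where $C_0$ depends neither on $A$ nor on the offsets. It holds for interior sets $A$, a positive $C^1$ design density, and causal invertible ARMA errors whose i.i.d. innovations have finite variance and Fisher information. For $a_n=0$ one has $\kappa=1$ for every $A$, even a single point.

Earlier lower bounds for regression mostly concern one sample size at a time. Stone showed in (2) and (3) that the optimal rate in probability has no logarithm at a point and has one on an interval. The exact constant on an interval, for Gaussian noise, is due to Korostelev (4) and Donoho (5), and $C_0$ is their constant at a suitable noise level. Weighting the loss by the design density follows Gaïffas (6). In these results the unfavorable function changes with $n$, whereas in (1.4) it is fixed. Lower bounds for a fixed function were obtained for the $L_2$ risk by Antos, Györfi and Kohler in (7).

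For particular linear statistics, it is known that moving windows (Lai (8)) and independent rows (Hu and Weber (9)) turn an iterated logarithm into a logarithm. Matsuoka and Torrent recently gave strong uniform upper bounds for mixing arrays with fixed design in (10). These works do not bound the error of arbitrary estimators.

The closest lower bounds are the time-uniform ones of Farrell (11) and of Duchi and Haque (12), of order $(\ln\ln n/n)^{1/2}$ for a parameter and a growing i.i.d. sample. As in (7) and (12), perturbations with random signs will be superposed over many scales. The sequential argument of (12), however, uses the fact that each sample contains the previous ones, and this fails in (1.1). Nor can the rows be pooled into one experiment, because subtracting overlapping rows cancels the noise. A recurrence property of product measures, Proposition 2 below, is used instead.

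Section 2 gives the exact constant for given offsets. Section 3 minimizes it over the offsets. All proofs are in Section 4.

## 2. THE EXACT CONSTANT FOR A GIVEN ARRAY

Three assumptions are used.

**A.1.** The density $f$ is positive and continuously differentiable on $[0,1]$, and $A$ is a nonempty compact subset of $(0,1)$.

**A.2.** The process $\epsilon_t$ is a causal and invertible ARMA process with innovations $e_t$. Thus $e_t=\sum_{l\ge0}b_l\epsilon_{t-l}$, the coefficients of this filter and of its inverse decay geometrically, and $\bar b=\sum_l b_l\neq0$.

**A.3.** The $e_t$ are i.i.d., with mean zero, finite variance and an absolutely continuous density $q$ such that $I=\int (q')^2/q<\infty$.

Gaussian AR(1) errors satisfy A.2 and A.3, with $\bar b=1-\rho$. They are geometrically mixing and have all moments, so they belong to both settings of (1).

Define

$$\omega^2=\frac1{I\bar b^2},\qquad \Theta=\sup\left\{g^{(j)}(0):\ |g|_s\le1,\ \|g\|_2\le1\right\},\qquad C_0=\Theta L^{1-2\gamma}\left(2\phi\omega^2\right)^\gamma,\tag{2.1}$$

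where the supremum is over functions on $\mathbb R$. For Gaussian errors, $\omega^2$ is the long-run variance. For $s=1$ one has $\Theta=(3/2)^{1/3}$ and $C_0=(L\omega^2)^{1/3}$.

The lower bound rests on two facts about the innovations. For a vector $d$ with finitely many coordinates, put

$$\pi(d)=\int\min\Big\{\prod_t q(z_t-d_t),\ \prod_t q(z_t+d_t)\Big\}\,dz.$$

The first fact is a moderate deviation form of Chernoff's testing bound (13).

**PROPOSITION 1.** Under A.3, if $\|d\|_\infty\to0$ and $\|d\|_2\to\infty$, then

$$\pi(d)\ge\exp\left\{-(1+o(1))\,I\|d\|_2^2/2\right\}.$$

The second fact takes the place of the second Borel–Cantelli lemma. That lemma is not available, since the failures of an estimator in different rows need not be independent.

**PROPOSITION 2.** Let $e=(e_t)_{t\in\mathbb Z}$ satisfy A.3, and let $\theta=(\theta_v)$ be countably many independent symmetric signs, independent of $e$. For $\nu=1,2,\dots$, choose an index $v(\nu)$, a vector $d^\nu\in\ell^2(\mathbb Z)$ and a finite set $J_\nu\subset\mathbb Z$. Suppose that each index is chosen finitely often, the $J_\nu$ are disjoint, and

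$$\sum_{t\notin J_\nu}(d_t^\nu)^2\to0,\qquad \sum_\nu\pi\left(d^\nu|_{J_\nu}\right)=\infty.\tag{2.2}$$

Let $\tau_\nu$ be the map that replaces $(\theta_{v(\nu)},e)$ by $(-\theta_{v(\nu)},\,e+2\theta_{v(\nu)}d^\nu)$ and keeps the other signs. Then every event $H$ with $H\cap\tau_\nu^{-1}H=\emptyset$ for all large $\nu$ has probability zero.

In the application, $\tau_\nu$ changes the regression function but leaves one row of data unchanged. This gives the lower bound.

**PROPOSITION 3.** Assume (1.3) and A.1–A.3, and let $0<c<C_0\kappa^\gamma$. There is a probability law on $\Sigma(s,L)$ such that, for every estimator $T$ and almost every $m$ under this law,

$$\mathcal E(T,m)\ge c\quad\text{almost surely.}$$

The matching estimator prewhitens the data, fits a local polynomial to the truncated values, and makes a one-step correction of the kind used by Bickel in (14).

**PROPOSITION 4.** Assume (1.3) and A.1–A.3, and let $u>0$ and $c>C_0u^\gamma$. There is an estimator, not depending on the offsets, with the following property. For each $m\in\Sigma(s,L)$, all large $k$, and every interval $J$ of length $D_k$,

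$$P\left(\Delta_n(x)>c\ \text{ for some } x\in A,\ 2^k\le n<2^{k+1},\ \text{with } t_n(x)\in J\right)\le2^{-u\phi k}.\tag{2.3}$$

If $u>\kappa$, then $\sum_k\mathcal N_k(A)2^{-u\phi k}<\infty$. The Borel–Cantelli lemma and Propositions 3 and 4 therefore yield the main theorem.

**THEOREM 1.** Under A.1–A.3, for every array of the form (1.3),

$$C(A)=C_0\,\kappa(A)^\gamma.\tag{2.4}$$

The first consequence concerns rows taken from the start of one error sequence.

**COROLLARY 1.** Under A.1–A.3, if $a_n=0$ for all $n$, then $C(A)=C_0$ for every $A$. In particular, estimating $m^{(j)}$ at one interior point has the same optimal almost sure rate and constant as estimating it uniformly on an interior interval.

The next one gives the exact constant when, as in (1), only the law of each row is specified. Here $\dim A$ is the upper box dimension.

**COROLLARY 2.** Under A.1–A.3, if $a_{n+1}\ge a_n+n$ for all $n$, then

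$$C(A)=C_0\,(2s+1+\dim A)^\gamma.$$

For every larger $c$, a single estimator has $\mathcal E(T,m)\le c$ almost surely for every $m\in\Sigma(s,L)$ and every array whose rows have the law of $(\epsilon_1,\dots,\epsilon_n)$, whether or not it has the form (1.3).

For Lipschitz functions, for instance, the constant is $(L\omega^2)^{1/3}$ on every set when $a_n=0$. With disjoint rows it is $(3L\omega^2)^{1/3}$ at a point and $(4L\omega^2)^{1/3}$ on an interval.

The continuity of $m^{(p+1)}$ assumed in (1) is slightly stronger than $|m|_{p+1}<\infty$. It does not allow any prescribed improvement of the rate.

**COROLLARY 3.** Assume (1.3) and A.1–A.3, with $s=p+1$ and $\kappa>0$. For every estimator and every positive sequence $\eta_n\to0$, there is $m\in C^{p+1}[0,1]$ such that

$$\limsup_{n\to\infty}\ \eta_n^{-1}\sup_{x\in A}\Delta_n(x)=\infty\quad\text{almost surely.}$$

## 3. THE EXACT CONSTANT FOR THE MOST FAVORABLE OFFSETS

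Let $\kappa_*(A)$ and $C_*(A)$ be the infima of $\kappa(A)$ and $C(A)$ over all sequences of offsets. For $A=\{x_0\}$, the choice $a_n=-\lfloor nF(x_0)\rfloor$ keeps the center bounded, so $\kappa=0$. This cannot be done for two points at once, because the distance between their centers grows with $n$.

**PROPOSITION 5.** Under A.1, if $A$ has at least two points, then

$$\max\{1/2,\ \dim A\}\le\kappa_*(A)\le1.$$

Moreover, $\kappa_*(A)=1/2$ for every two-point set and, for each $r\ge3$, for Lebesgue almost every set of $r$ points.

Equally spaced points are exceptional. Let $\Phi_r(M)$ be the least size of a set of integers that contains an $r$-term arithmetic progression with each difference $1,\dots,M$, and put

$$\zeta_r=\lim_{M\to\infty}\frac{\ln\Phi_r(M)}{\ln M}.$$

The limit exists because $\Phi_r$ is nondecreasing and submultiplicative: if $E$ and $E'$ serve for $M$ and $M'$, then $E+ME'$ serves for $MM'$.

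**PROPOSITION 6.** Under A.1, if $F(A)$ is an arithmetic progression with $r\ge2$ terms, then $\kappa_*(A)=\zeta_r$.

The arithmetic Kakeya conjecture of Katz and Tao, in the form given by Green and Ruzsa in Conjecture 1 of (15), says that $\zeta_r\to1$. Theorem 1.2 of (15) implies that $\zeta_r<1$ for every $r$.

In the other direction, Katz and Tao proved in (16) that if the first coordinates, second coordinates and sums of a set of integer pairs each take at most $N$ values, then the differences take at most $N^{11/6}$ values. Applied to the first and third terms of the progressions, this gives $\zeta_r\ge6/11$ for $r\ge3$. The contrast with Proposition 5 is related to the dependence of sum-difference exponents on the arithmetic complexity of the slopes, studied by Tao in (17).

Theorem 1 and Propositions 5 and 6 combine as follows.

**THEOREM 2.** Under A.1–A.3, and for arrays of the form (1.3):

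(a) If $A$ is a single point, then $C_*(A)=0$.

(b) If $A$ has at least two points, then $2^{-\gamma}C_0\le C_*(A)\le C_0$. The first inequality is an equality for every two-point set and for almost every set of $r\ge3$ points. The second is an equality if $\dim A=1$.

(c) If $F(A_r)$ is an arithmetic progression with $r\ge2$ terms, then $C_*(A_r)=\zeta_r^\gamma C_0$. Hence $(6/11)^\gamma C_0\le C_*(A_r)<C_0$ for $r\ge3$, and $C_*(A_r)\to C_0$ if and only if the arithmetic Kakeya conjecture is true.

The lower bounds cover all estimators, including those that estimate the correlation parameters or the bandwidth from the row. The matching estimators use $s$, $L$ and the error law. Adaptation to these is not studied here.

## 4. PROOFS

The letter $C$, without an argument, denotes constants that may change from line to line.

### PROOF OF PROPOSITION 1.

Under A.3, $w=\sqrt q$ is absolutely continuous and $\int(w')^2=I/4$. Put $w_\pm(z)=w(z\pm a)$. As $a\to0$, $(w_+-w_-)/a\to2w'$ in $L^2$, so

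$$\alpha(a):=\int w_+w_-=1-\tfrac12\|w_+-w_-\|_2^2=1-(1+o(1))Ia^2/2.$$

Let $\Lambda_a$ be the variable $\ln(w_+/w_-)$ under the density $w_+w_-/\alpha(a)$. The inequality $\sqrt{xy}\,|\ln(x/y)|\le|x-y|$ gives $E\Lambda_a^2=O(a^2)$.

Also, for $x,y\ge0$,

$$\left|xy\ln(x/y)-\tfrac12(x^2-y^2)\right|\le C\frac{|x-y|^3}{x+y},$$

because the left side is continuous, is homogeneous of degree two, and vanishes to third order at $x=y$. Since $\int(w_+^2-w_-^2)=0$, it follows that

$$|E\Lambda_a|\le Ca^2\int\left(\frac{w_+-w_-}{a}\right)^2\frac{|w_+-w_-|}{w_++w_-}=o(a^2).$$

Indeed, the last ratio is at most one and tends to zero on $\{w>0\}$, while $w'=0$ almost everywhere on $\{w=0\}$.

With independent variables $\Lambda_{d_t}$, Jensen's inequality gives

$$\pi(d)=\prod_t\alpha(d_t)\cdot E\exp\Big(-\Big|\sum_t\Lambda_{d_t}\Big|\Big)\ge\prod_t\alpha(d_t)\cdot\exp\left(-o(\|d\|_2^2)-O(\|d\|_2)\right),$$

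and the result follows. ∎

### PROOF OF PROPOSITION 2.

Write $\pi_\nu=\pi(d^\nu|_{J_\nu})$ and discard the $\nu$ with $\pi_\nu=0$. Consider the Metropolis acceptance ratio

$$W_\nu=\min\Big\{1,\ \prod_{t\in J_\nu}\frac{q(e_t+2\theta_{v(\nu)}d_t^\nu)}{q(e_t)}\Big\}.$$

Given $\theta$, the $W_\nu$ are independent, lie in $[0,1]$ and have means $\pi_\nu$. Hence $\sum_{\nu\le M}W_\nu/\sum_{\nu\le M}\pi_\nu$ has mean one and variance at most $1/\sum_{\nu\le M}\pi_\nu$, which tends to zero. The probability measures $dQ_\nu=\pi_\nu^{-1}W_\nu\,dP$ therefore satisfy, for every event $E$,

$$\frac{\sum_{\nu\le M}\pi_\nu Q_\nu(E)}{\sum_{\nu\le M}\pi_\nu}\longrightarrow P(E).\tag{4.1}$$

Under $Q_\nu$, the pair formed by $\theta_{v(\nu)}$ and $(e_t)_{t\in J_\nu}$ has density proportional to

$$\min\Big\{\prod_{t\in J_\nu}q(e_t),\ \prod_{t\in J_\nu}q(e_t+2\theta_{v(\nu)}d_t^\nu)\Big\}.$$

This law is invariant under $\tau_\nu$. The other coordinates are independent of the pair and keep their original law.

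Now $\|\sqrt q(\cdot+2a)-\sqrt q\|_2^2\le Ia^2$, and squared Hellinger distance is subadditive over products. Consequently

$$\sup_E\left|Q_\nu(\tau_\nu^{-1}E)-Q_\nu(E)\right|\le\Big(I\sum_{t\notin J_\nu}(d_t^\nu)^2\Big)^{1/2}\to0.\tag{4.2}$$

Let $V$ be an event that depends on finitely many coordinates. For large $\nu$, these include neither $\theta_{v(\nu)}$ nor any $e_t$ with $t\in J_\nu$. Thus $Q_\nu(V)=P(V)$. On these coordinates $\tau_\nu$ is a translation whose size tends to zero, so $Q_\nu(V\,\triangle\,\tau_\nu^{-1}V)\to0$ by continuity of translations in $L^1$.

The sets $H\cap V$ and $\tau_\nu^{-1}(H\cap V)$ are disjoint for large $\nu$. By (4.2),

$$2Q_\nu(H\cap V)\le Q_\nu(V\cup\tau_\nu^{-1}V)+o(1)=P(V)+o(1).$$

Then (4.1) gives $2P(H\cap V)\le P(V)$. Letting $P(V\triangle H)\to0$ yields $2P(H)\le P(H)$. ∎

### PROOF OF PROPOSITION 3.

The following lemma is a smoothed version of the optimal recovery duality used in (5). Its second part is needed for Proposition 4.

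**LEMMA 1.** One has $0<\Theta<\infty$, and for every $\eta>0$ the following hold.

(a) There is $g\in C_c^\infty(\mathbb R)$ with $|g|_s<1$, $\|g\|_2<1$ and $g^{(j)}(0)>\Theta-\eta$, such that $g^{(p)}$ is constant near zero.

(b) There are $R\ge1$, $K\in C_c^\infty(-R,R)$ and $B\ge0$ with $B+\|K\|_2\le\Theta+\eta$, such that every $g$ on $[-R,R]$ with $|g|_s<\infty$ satisfies

$$\Big|\int Kg-g^{(j)}(0)\Big|\le B|g|_s.$$

*Proof.* Positivity is clear. Define $\Theta_R\ge\Theta$ as in (2.1), but for functions on $[-R,R]$, and let $g$ be admissible for $\Theta_R$. On each unit interval, $g$ and its first $p$ derivatives differ by at most one from those of a Taylor polynomial. By equivalence of norms on polynomials, $g,\dots,g^{(p)}$ are bounded by a constant independent of $R$. In particular $\Theta<\infty$.

Take $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ near zero. Leibniz's rule gives $|g\chi(\cdot/R)|_s\le1+CR^{-(s-p)}$, and the $L^2$ norm does not increase. Hence $\Theta_R\to\Theta$.

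For (a), take $R$ large and $g$ nearly extremal for $\Theta_R$. Define $g_\delta$ by

$$g_\delta^{(p)}(v)=g^{(p)}\left(\operatorname{sign}(v)(|v|-\delta)_+\right),$$

with the same Taylor polynomial at zero as $g$. Then $|g_\delta|_s\le1$, and $g_\delta\to g$ uniformly on $[-R,R]$ as $\delta\to0$. For small $\delta$, multiply $g_\delta$ by $\chi(\cdot/R)$, convolve with a sufficiently narrow mollifier, and divide by a constant slightly larger than one.

For (b), note that $|g^{(j)}(0)|\le\Theta_R\max(\|g\|_2,|g|_s)$. By the Hahn–Banach theorem, this functional extends from the pairs $(g,g)$ to all pairs $(g_1,g_2)$, with the bound $\Theta_R\max(\|g_1\|_2,|g_2|_s)$. Thus

$$g^{(j)}(0)=\int K_0g+\lambda(g),\qquad|\lambda(g)|\le B_0|g|_s,\qquad\|K_0\|_2+B_0\le\Theta_R.$$

Approximate $K_0$ in $L^2$ by $K\in C_c^\infty(-R,R)$ with the same moments of orders $0,\dots,p$. Subtracting a Taylor polynomial from $g$ shows that $|\int(K-K_0)g|\le C_R\|K-K_0\|_2|g|_s$, which proves (b). ∎

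For $u>0$ define the bandwidth

$$h=h(n,x)=\left(\frac{2u\phi\omega^2\ln n}{L^2nf(x)}\right)^{\phi}.\tag{4.3}$$

It satisfies

$$\frac{nf(x)L^2h^{2s+1}}{2\omega^2}=u\phi\ln n,\qquad\left(\frac{nf(x)}{\ln n}\right)^\gamma\Theta Lh^{s-j}=C_0u^\gamma.\tag{4.4}$$

Choose $0<u<\kappa$ and $g$ as in Lemma 1(a) such that

$$C_0u^\gamma g^{(j)}(0)/\Theta>c.\tag{4.5}$$

Put $\beta=s-p$. Fix $0<\delta<R/2$ so that $g^{(p)}$ is constant on $[-\delta,\delta]$, $g$ vanishes outside $[-R/2,R/2]$, and $2\|g^{(p)}\|_\infty\le|g|_sR^\beta$.

*Step 1: the random function.* The exponent $\kappa$ of a finite union is the maximum of the exponents of its parts. By compactness, there is $x_0\in A$ such that $\kappa(A\cap U)=\kappa(A)$ for every closed neighborhood $U$ of $x_0$. Choose $h_0>0$ with $[x_0-\delta h_0,x_0+\delta h_0]\subset(0,1)$.

At stage $i\ge1$, let $A_i=\{x\in A:|x-x_0|\le\delta h_{i-1}/4\}$. There are arbitrarily large $k$ with

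$$\mathcal N_k(A_i)\ge4k^22^{u\phi k}.$$

Take such a $k=k_i$, as large as required below in terms of the earlier stages. Split $[2^k,2^{k+1})$ into $k$ equal intervals. For one of them, say $[n_i,n_i')$, covering the centers $t_n(x)$ with $x\in A_i$ and $n_i\le n<n_i'$ requires at least $4k2^{u\phi k}$ intervals of length $D_k$.

Put $h_i=h(n_i,x_0)$. Let $X_i$ be a maximal $2Rh_i$-separated subset of $A_i$ containing $x_0$. With independent symmetric signs $\theta_{i,x}$, define

$$m_i(y)=Lh_i^s\sum_{x\in X_i}\theta_{i,x}\,g\left(\frac{y-x}{h_i}\right),\qquad m=\sum_{i\ge1}m_i.$$

*Step 2: $m\in\Sigma(s,L)$.* Different bumps in $m_i$ have supports at least $Rh_i$ apart, so $|m_i|_s\le L|g|_s$ by the choice of $R$. Make the ratios $h_{i+1}/h_i$ so small that, for all $i$,

$$Rh_{i+1}\le\delta h_i/2,\qquad2\|g^{(p)}\|_\infty\sum_{l>i}h_l^\beta\le(1-|g|_s)(\delta h_i/2)^\beta.\tag{4.6}$$

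Then $m_i^{(p)}$ is constant within distance $\delta h_i$ of $x_0$, and all later terms are supported within distance $\delta h_i/2$ of $x_0$.

Given $y$ and $y'$, let $i$ be the first index, if there is one, with $m_i^{(p)}(y)\ne m_i^{(p)}(y')$. Either all later $m_l^{(p)}$ vanish at both points, or $|y-y'|\ge\delta h_i/2$. In both cases (4.6) gives $|m^{(p)}(y)-m^{(p)}(y')|\le L|y-y'|^\beta$.

*Step 3: the shifts.* Among the pairs $(n,x)$ with $n_i\le n<n_i'$ and $x\in X_i$, take a maximal family $\mathcal T_i$ whose centers are $kD_k$-separated. Since $nh_i=O(k^\phi D_k)$, every center considered at stage $i$ lies within $2kD_k$ of a center from $\mathcal T_i$ when $k$ is large. Hence

$$\#\mathcal T_i\ge2^{u\phi k_i}.\tag{4.7}$$

For $\nu=(n,x)\in\mathcal T_i$, let $v(\nu)=(i,x)$. Define

$$G^\nu_{a_n+t}=Lh_i^s\,g\left(\frac{x_{t,n}-x}{h_i}\right)\quad(1\le t\le n),\qquad d_t^\nu=\sum_{l\ge0}b_lG^\nu_{t-l},$$

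with $G^\nu=0$ at all other times. Let $J_\nu$ consist of the integers at distance less than $kD_k/2$ from $t_n(x)$ that were not used at earlier stages. These sets are disjoint.

Enumerate the pairs stage by stage. The vector $G^\nu$ has $O(nh_i)$ nonzero entries, and its increments are $O(h_i^s/(nh_i))$. Therefore

$$\|d^\nu-\bar bG^\nu\|_2\le\Big(\sum_l l|b_l|\Big)\,\|G^\nu_{\cdot-1}-G^\nu\|_2\to0.$$

The support of $G^\nu$ lies in $J_\nu$, apart from times used at earlier stages. Their number is fixed before $k_i$ is chosen, and $\|G^\nu\|_\infty=O(h_i^s)$. So the first condition in (2.2) holds if the $k_i$ grow fast enough.

Uniformly over $\mathcal T_i$, one has $n/n_i\to1$ and $f(x)\to f(x_0)$. A Riemann sum and (4.4) give

$$\tfrac12I\left\|d^\nu|_{J_\nu}\right\|_2^2=(1+o(1))\,\|g\|_2^2\,u\phi\ln n_i.$$

Since $\|g\|_2<1$, Proposition 1 yields $\pi(d^\nu|_{J_\nu})\ge2^{-u\phi k_i}$ for large $i$. With (4.7), this proves the second condition in (2.2).

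*Step 4: conclusion.* Work on the set where the causal series for all the $\epsilon_t$ converge absolutely. It has probability one and is invariant under bounded shifts of $e$.

For $\nu=(n,x)\in\mathcal T_i$, the map $\tau_\nu$ adds $2\theta_{i,x}G^\nu$ to the errors and subtracts the same values from the regression function in row $n$. That row, and hence $T_n(x)$, is unchanged. But $m^{(j)}(x)$ changes by $2Lh_i^{s-j}g^{(j)}(0)$ in absolute value. By (4.4) and (4.5), for large $i$ the inequality $\Delta_n(x)\le c$ cannot hold both before and after $\tau_\nu$.

Proposition 2 now shows that, for each $i_0$, the event

$$H=\left\{\Delta_n(x)\le c\ \text{ for all }(n,x)\in\mathcal T_i,\ i\ge i_0\right\}$$

has probability zero. Thus $\mathcal E(T,m)\ge c$ for almost every $(\theta,e)$, and Fubini's theorem completes the proof. ∎

### PROOF OF PROPOSITION 4.

*Step 1: the estimator.* Choose $\eta>0$ with $(1+\eta)(1+\eta/\Theta)C_0u^\gamma<c$, and take $R,K,B$ from Lemma 1(b). Take a bounded function $\psi$ with two bounded derivatives such that

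$$E\psi(e_t)=0,\qquad E\psi'(e_t)=1,\qquad E\psi^2(e_t)\le(1+\eta)/I.$$

To obtain it, approximate $-q'/(Iq)$ in $L^2(q)$ by $\varphi\in C_c^\infty$. Since $E\varphi'(e_t)=-\int\varphi q'$ is then close to one, $\psi=(\varphi-E\varphi(e_t))/E\varphi'(e_t)$ will do.

With $h$ as in (4.3), write

$$N=nf(x)h,\qquad z_t=\frac{t-nF(x)}N,\qquad v_t=\frac{x_{t,n}-x}h,\qquad M_n=n^{s\phi}.$$

Only indices with $|z_t|\le R$ are used, and for these A.1 gives $v_t=z_t+O(h+N^{-1})$. Note that $N\asymp M_n^2(\ln n)^\phi$.

The prewhitened data are $Z_t=\sum_{0\le l\le\ln^2n}b_lY_{t-l,n}$. Let $[y]$ be the projection of $y$ on $[-M_n,M_n]$, and let $\hat P$ be the least squares polynomial of degree $p$ fitted to the points $(v_t,[Z_t])$. For large $n$ define

$$T_n(x)=\frac1{\bar bh^j}\Big\{\hat P^{(j)}(0)+\frac1N\sum_tK(z_t)\,\psi\big(Z_t-\hat P(v_t)\big)\Big\},$$

and put $T_n=0$ for the remaining $n$. This function is jointly Borel in $x$ and the data, so the event in (2.3) is universally measurable.

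*Step 2: linearization.* Put $\mu=\bar bm$, $\sigma=\min(s,1)$, $e_t'=e_{a_n+t}$ and $\xi_t=[\mu(x_{t,n})+e_t']$. Call an event negligible if its probability is smaller in order than every power of $1/n$. Outside a negligible event, the following hold for all $\ln^2n<t\le n$ and all integer intervals $\Gamma\subset[1,n]$:

$$Z_t=\mu(x_{t,n})+e_t'+O(n^{-\sigma}),\tag{4.8}$$

$$\Big|\sum_{t\in\Gamma}(\xi_t-E\xi_t)\Big|\le M_n\ln^2n\quad\text{if }\#\Gamma\le M_n^2\ln n,\tag{4.9}$$

$$\Big|\sum_{t\in\Gamma}(\psi'(e_t')-1)\Big|\le(\#\Gamma)^{1/2}\ln n.\tag{4.10}$$

Here (4.8) follows from the $\sigma$-Hölder continuity of $m$ and Markov's inequality for the tail of the filter. Bounds (4.9) and (4.10) follow from the inequalities of Bernstein and Hoeffding. All remainders below are uniform in $x\in A$, although they may depend on $m$.

Let $\delta_n=\ln^2n/M_n$, so that $\delta_n/h^s$ has the order of a power of $\ln n$. The Gram matrix of the fit, divided by $N$, tends to a positive definite limit. The truncation bias is $O(1/M_n)$, the Taylor remainder is $O(h^s)$, and $n^{-\sigma}=o(h^s)$. By (4.8), (4.9) and summation by parts, the coefficients of $\hat P$ are within $O(\delta_n)$ of the Taylor coefficients of $v\mapsto\mu(x+hv)$.

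It follows that on $[-2R,2R]$ the function

$$G(v)=\mu(x+hv)-\hat P(v)$$

is $O(\delta_n)$ and is $\sigma$-Hölder with constant $O(\delta_n)$. Also $|G|_s\le|\bar b|Lh^s$. Since $\delta_n^2=o(h^s)$,

$$\psi\big(Z_t-\hat P(v_t)\big)=\psi(e_t')+G(v_t)+(\psi'(e_t')-1)G(v_t)+o(h^s).$$

Multiply by $K(z_t)/N$ and sum. The second term gives

$$\int KG+O\left(\delta_n(h+N^{-1})^\sigma\right)=\int KG+o(h^s).$$

For the third, split the window into blocks of length about $N^{1/2}$ and replace $K(z_t)G(v_t)$ by a constant on each block. By (4.10), the sum is

$$O\left(\delta_n\left(N^{-\sigma/2}+N^{-1/4}\ln n\right)\right)=o(h^s).$$

Since $G^{(j)}(0)=h^j\mu^{(j)}(x)-\hat P^{(j)}(0)$, Lemma 1(b) gives

$$h^j\left|T_n(x)-m^{(j)}(x)\right|\le(B+o(1))Lh^s+\frac{|S(t_n(x),N)|}{|\bar b|N},\tag{4.11}$$

where $S(y,N)=\sum_{t\in\mathbb Z}K((t-y)/N)\,\psi(e_t)$.

*Step 3: the random term.* For large $k$, the pairs in (2.3) have $t_n(x)\in J$ and $D_k\le N\le kD_k$. Place a grid of mesh $D_k/k^3$ on $J\times[D_k,kD_k]$. It has $O(k^7)$ points. At each of them, Bernstein's inequality gives

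$$P\left(|S(y,N)|>(1+\eta)\|K\|_2\left(2u\phi N\ln(2^k)/I\right)^{1/2}\right)\le2^{-(1+\eta-o(1))u\phi k}.$$

Moving $(y,N)$ to a nearest grid point changes the weights by a function of total variation $O(k^{-3})$. All the weights are supported in one interval of length $O(kD_k)$. By Hoeffding's inequality, the partial sums of $\psi(e_t)$ on that interval are at most $k(kD_k)^{1/2}$ outside a negligible event. Summation by parts then shows that $S$ changes by $o(N^{1/2})$.

The union of the negligible events over $2^k\le n<2^{k+1}$ is negligible. Therefore, for large $k$ and with probability at least $1-2^{-u\phi k}$, all the pairs in (2.3) satisfy (4.11) and, by (4.4),

$$\frac{|S(t_n(x),N)|}{|\bar b|N}\le(1+\eta+o(1))\|K\|_2Lh^s.$$

On this event $\Delta_n(x)\le(1+\eta)(1+\eta/\Theta)C_0u^\gamma+o(1)<c$. By stationarity, none of these estimates depends on the position of $J$. ∎

### PROOF OF COROLLARY 1.

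For $a_n=0$, the centers lie in $[0,2^{k+1}]$. Those of any one $x\in A$ have spacing at most one and span a length $(2^k-1)F(x)$, where $F(x)>0$. Hence $\mathcal N_k(A)\asymp2^k/D_k=2^{\phi k}$ and $\kappa=1$. ∎

### PROOF OF COROLLARY 2.

Let $c_k$ be the number of intervals of length $2^{-\phi k}$ needed to cover $A$. By A.1, covering the centers of one row with $2^k\le n<2^{k+1}$ takes a number of intervals of length $D_k$ comparable to $c_k$. For disjoint rows, centers from different rows are at least a constant multiple of $2^k$ apart, since $A\subset(0,1)$. Thus $\mathcal N_k(A)\asymp2^kc_k$ and $\kappa=2s+1+\dim A$.

For the second statement, choose $u>2s+1+\dim A$ with $C_0u^\gamma<c$. The probability $P(\sup_A\Delta_n>c)$ depends only on the law of row $n$. For the estimator of Proposition 4, it is at most $Cc_k2^{-u\phi k}$. These bounds are summable over $n$, so the Borel–Cantelli lemma applies to any joint law of the rows. ∎

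### PROOF OF COROLLARY 3.

Choose $u$, $g$ and $c>0$ satisfying (4.5) with $L=1$. Repeat the construction in the proof of Proposition 3, using $L_i=2^{-i}$ in place of $L$ at stage $i$. Steps 1 and 3 remain valid because $k_i$ is chosen after $L_i$. Require also that $\eta_n\le4^{-i}$ for $n\ge2^{k_i}$.

The derivatives of $m_i$ up to order $p+1$ are $O(2^{-i})$, so $m\in C^{p+1}[0,1]$. Since $L_i^{1-2\gamma}\ge2^{-i}$, Step 4 applies with the threshold $c2^{-i}$ at stage $i$. For almost every $m$ it follows that, almost surely, infinitely many stages $i$ contain a pair with $\Delta_n(x)/\eta_n>c2^i$. ∎

### PROOF OF PROPOSITION 5.

The choice $a_n=0$ gives $\kappa_*\le1$, and considering one row for each $k$ gives $\kappa\ge\dim A$.

If $y_1<y_2$ belong to $F(A)$, the numbers $n(y_2-y_1)$ with $2^k\le n<2^{k+1}$ are differences of centers. They are therefore covered by $\mathcal N_k(A)^2$ intervals of length $2D_k$. This forces $\mathcal N_k(A)^2\ge C^{-1}2^{\phi k}$, so $\kappa\ge1/2$.

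For two points, equality follows from Proposition 6, whose proof is independent of this one. Indeed, the set $\{1-l,\dots,0\}\cup\{l,2l,\dots,l^2\}$ shows that $\Phi_2(l^2)\le2l$.

For $r\ge3$ the following theorem is used.

**LEMMA 2** (Kleinbock and Margulis (18)). Let $1,f_1,\dots,f_{N-1}$ be linearly independent real analytic functions on a connected open subset of a Euclidean space. For almost every $\mu$ and every $\eta>0$, only finitely many integer vectors $(c_0,\vec c)$ with $\vec c\ne0$ satisfy

$$\Big|c_0+\sum_ic_if_i(\mu)\Big|\le\|\vec c\|_\infty^{-(N-1)-\eta}.$$

Write $F(A)=\{y_1<\dots<y_r\}$ and $\lambda_i=(y_i-y_1)/(y_2-y_1)$. For $i\ge3$, put $\mu_i=(1-\lambda_i)/\lambda_i$. For an odd integer $l\ge3$, consider the integer polynomials $P$ in $\mu=(\mu_3,\dots,\mu_r)$ of degree less than $l$ in each variable. They involve $N=l^{r-2}$ monomials.

For fixed $y_1,y_2$, the map from $(y_3,\dots,y_r)$ to $\mu$ is a diffeomorphism onto its image. Hence, for almost every $A$, the conclusion of Lemma 2 holds for these monomials and all $l$. Fix such an $A$.

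Put $Q=2^{\phi k/(N-2)}$, and let $\vec c$ denote the nonconstant coefficients of $P$. The vectors

$$\left(Q^{N-1}P(\mu),\ \vec c/Q\right)$$

form a lattice of covolume one in $\mathbb R^N$. By Lemma 2 with $\eta=N^{-2}$, its nonzero vectors have length at least $C^{-1}Q^{-\eta}$. By Minkowski's second theorem its last successive minimum, and hence its covering radius, is $O(Q^{1/N})$.

For $2^k\le n<2^{k+1}$, let $z=n(y_2-y_1)/2^k$, and approximate $(Q^{N-1}z,0)$ by a lattice point. This gives a polynomial $P$ with coefficients $O(Q^{1+1/N})$ such that

$$|P(\mu)-z|=O(Q^{2-N})=O(2^{-\phi k}).$$

Write $P=V-U$, where the monomials of $V$ have odd total degree and those of $U$ have even total degree. Set $a_n=\lfloor2^kU(\mu)-ny_1\rfloor$. Up to errors $O(D_k)$, the centers of row $n$ are then

$$2^kU(\mu),\qquad2^kV(\mu),\qquad2^k\lambda_i\,(V+\mu_iU)(\mu)\quad(3\le i\le r).$$

Each of the polynomials $U$, $V$ and $V+\mu_iU$ has monomials of only one parity, and degree at most $l$ in each variable. There are $N'=(l+1)^{r-2}/2$ such monomials of each parity. Counting the possible coefficients gives $\mathcal N_k(A)=O(Q^{(1+1/N)N'})$. Thus

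$$\kappa_*(A)\le\frac{(1+1/N)N'}{N-2},$$

and the right side tends to $1/2$ as $l\to\infty$. ∎

### PROOF OF PROPOSITION 6.

Write $F(A)=\{y+i\lambda:0\le i<r\}$ with $\lambda>0$, and put $M_k=\lambda2^{\phi k}$. For $2^k\le n<2^{k+1}$, let $d_n=\lfloor n\lambda/D_k\rfloor$. For large $k$, these numbers lie in $[1,2M_k]$ and include all integers in $[M_k,2M_k-1]$.

Take a set $E$ attaining $\Phi_r(\lceil2M_k\rceil)$. Let $u_n$ be the first term of a progression in $E$ with difference $d_n$, and put $a_n=\lfloor D_ku_n-ny\rfloor$. Every center, divided by $D_k$, is within distance $r$ of $E$. Hence $\mathcal N_k(A)\le C\Phi_r(\lceil2M_k\rceil)$, and $\kappa_*(A)\le\zeta_r$.

Conversely, take any offsets. Let $E_k$ be the set of integers within distance $r$ of some $t_n(x)/D_k$, with $x\in A$ and $2^k\le n<2^{k+1}$. Then $\#E_k\le(2r+2)\mathcal N_k(A)$, and $E_k$ contains every progression

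$$\lfloor(a_n+ny)/D_k\rfloor+id_n,\qquad0\le i<r.$$

Since $M_{k+1}/M_k=2^\phi<2$, the intervals $[M_k,2M_k-1]$ cover all large integers. Taking the union of the sets $E_l$ for $l\le k$, and adding a fixed finite set, gives

$$\Phi_r(\lfloor M_k\rfloor)\le C+(2r+2)\sum_{l\le k}\mathcal N_l(A).$$

Therefore $\zeta_r\le\kappa(A)$ for every choice of offsets. ∎
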